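# On the Existence of Linearly Convergent Bregman Gradient Methods for Isolated Analytic Minima and Coercive Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bregman gradient method converges linearly when the objective and the kernel satisfy a Lipschitz-like convexity condition and a gradient dominated inequality. This leaves open which objectives possess such a kernel. We settle the question for a real analytic function near an isolated minimizer that is interior to the domain of the kernel. Some Legendre kernel gives a locally uniform linear rate if and only if the optimality gap is, up to constant factors, a sum of even powers of independent linear forms. Otherwise the rate is governed by a rational number $\beta>0$ that measures the nonconvexity of the sublevel sets. A non-Euclidean Łojasiewicz inequality gives the rate $k^{-1/\beta}$, no analytic kernel has a better exponent, and no kernel at all has an exponent above $2/\beta$. We also characterize the coercive polynomials that are globally gradient dominated for some kernel. For these, the kernel need not be known: given the degree $d$ and the domination constant $r$, a deterministic first order method reaches accuracy $\varepsilon$ in $\mathbb R^n$ with $O(nd^{16}r^{-6}\log(C/\varepsilon))$ evaluations, where $C$ depends on the initial sublevel set.

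**Keywords:** Bregman gradient method, gradient dominated inequality, Łojasiewicz inequality, choice of kernel, nonconvex minimization, space dilation, linear rate of convergence.

**AMS 2020 Mathematics Subject Classification:** Primary 90C26, 65K05; Secondary 32B20, 90C23, 90C60

## 1 Introduction

Since the work of Łojasiewicz [18] and Polyak [22], the speed of the gradient method has been understood through gradient inequalities. If $f$ has minimal value $0$ and a Lipschitz gradient, then

$$\|\nabla f(x)\|^2\ge c f(x) \tag{1.1}$$

forces a linear rate. The reach of (1.1) is known exactly [15, 23]. At an isolated minimizer of an analytic function, it holds if and only if the Hessian is positive definite. At a degenerate minimizer, the Łojasiewicz inequality yields a polynomial rate [1].

Replacing the squared norm by the Bregman distance of a kernel $h$ brings much more freedom. Lipschitz continuity of the gradient becomes convexity of $Lh-f$ [4, 7, 19]. In this framework, Bauschke, Bolte, Chen, Teboulle and Wang [3] introduced Bregman versions of (1.1) and derived linear convergence for nonconvex functions. Their inequalities are hypotheses on the pair $(f,h)$, whereas Łojasiewicz's inequality is a theorem about every analytic $f$. For a differentiable strictly convex function one may take $h=f$. For a nonconvex function it is unclear whether any suitable kernel exists. This raises the following question:

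*For which functions does some Bregman gradient method converge linearly, what is the best rate for the others, and must the kernel be known in order to obtain a linear rate?*

Our answers involve one quantity that makes no reference to a kernel:

$$M(t):=\max\{f(x): x\in\operatorname{conv}\{f\le t\}\}. \tag{1.2}$$

At an isolated minimizer of an analytic function, $M(t)$ is of order $t^{1-\beta}$ for a rational $\beta\in[0,1[$. Among kernels whose domain contains the minimizer in its interior, one with a locally uniform linear rate exists exactly when $\beta=0$. This is also exactly when the hypotheses of [3] can be met locally (Theorem 4.2). When $\beta>0$, the best exponent is $1/\beta$ in a class containing all analytic kernels, and it lies between $1/\beta$ and $2/\beta$ among all kernels (Theorem 4.1). For instance, $(y-x^2)^2+x^4$ has a linearly convergent Bregman gradient method, and $(y-x^2)^2+x^6$ has none.

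Globally, a coercive polynomial is gradient dominated for some kernel on $\mathbb R^n$ if and only if it has one critical point and $M(t)/t$ is bounded (Theorem 4.5). The bound on $M(t)/t$ depends neither on the kernel nor on the dimension. This leads to a linearly convergent method that never evaluates the kernel (Theorem 4.7). The method also applies to coercive $C^1$ functions with a unique minimizer, provided the unknown kernel has a positive symmetry coefficient.

Earlier rate results fix the kernel or a class of kernels. This is the case for the local rates in [2], the scaled Kurdyka–Łojasiewicz analysis in [9, 10], and the sufficient conditions in [11]. The lower bound of [13] lets an adversary choose both $f$ and $h$, while here $f$ is given and $h$ is the most favorable kernel. Degenerate minima have also been treated by dual preconditioning in the convex case [20], and by adaptive step sizes under fourth order growth [12].

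Several ingredients have classical origins. For convex functions of finite type, the normal form we obtain is due to Schulz [25]; here convexity is not assumed. Our algorithm combines Shor's idea of space dilation [26] with a rank one update used for ellipsoidal rounding [17]. For polynomial time minimization of convex polynomials, see [27].

**Notation.** We follow [24] for convex analysis. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp A'$ means $cA\le A'\le CA$. For $w\in\mathbb R^n_{++}$ and $t>0$ we set

$$\delta^w_t:=\operatorname{diag}(t^{w_1},\dots,t^{w_n}),\qquad N_w(x):=\sum_i|x_i|^{1/w_i},$$

so that $N_w(\delta_t^wx)=tN_w(x)$.

## 2 Preliminaries, the Setting and the Algorithm

We translate so that $f$ has minimal value $0$, attained at the origin. All notions below are unaffected by linear changes of coordinates.

### 2.1 Bregman Distances and Bregman Steps

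A function $h$ is *Legendre* if it is proper, lsc, convex, essentially smooth, and strictly convex on $\operatorname{int}\operatorname{dom}h$. Then $\nabla h$ is a homeomorphism from $\operatorname{int}\operatorname{dom}h$ onto $\operatorname{int}\operatorname{dom}h^*$, with inverse $\nabla h^*$ [24, Theorem 26.5]. Its Bregman distance and symmetry coefficient are

$$D_h(x,y):=h(x)-h(y)-\langle\nabla h(y),x-y\rangle,\qquad \alpha(h):=\inf_{x\ne y}\frac{D_h(x,y)}{D_h(y,x)}\in[0,1],$$

the infimum being over $\operatorname{int}\operatorname{dom}h$. Recall that $D_h(x,y)=D_{h^*}(\nabla h(y),\nabla h(x))$, so that $\alpha(h^*)=\alpha(h)$.

**BG – Bregman Gradient Algorithm.** Given $x_0$ and $\lambda>0$, set $x_{k+1}=Tx_k$, where

$$Tx=x_\lambda^+:=\nabla h^*(\nabla h(x)-\lambda\nabla f(x)).$$

Whenever the step is defined, one has (see [3, Lemma 3.5])

$$\lambda\langle\nabla f(x),x-x^+_\lambda\rangle=D_h(x,x^+_\lambda)+D_h(x^+_\lambda,x), \tag{2.1}$$

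$$D_h(x,x^+_\lambda)=\max_u\{\lambda\langle\nabla f(x),x-u\rangle-D_h(u,x)\}. \tag{2.2}$$

The conditions used in [3] are the following, with $L,\tau,\mu,\theta(\lambda)>0$:

- **(LC)** $Lh-f$ is convex, equivalently $D_f\le LD_h$.
- **(GD1)** $D_h(x_1^+,x)\ge\tau f(x)$.
- **(GD2)** $D_h(x,x_1^+)\ge\mu f(x)$.
- **(C)** $D_h(x_\lambda^+,x)\ge\theta(\lambda)D_h(x_1^+,x)$.

We call $\lambda>0$ *admissible* if $\lambda L\le1$ or $\lambda L<1+\alpha(h)$. For such a step, (LC) and (2.1) give $\kappa>0$ with

$$f(x)-f(Tx)\ge\tfrac1\lambda D_h(x,Tx)-\left(L-\tfrac1\lambda\right)D_h(Tx,x)\ge\kappa D_h(x,Tx). \tag{2.3}$$

**Fact 2.1 (scaling)** *Let $h$ be Legendre and finite on $\mathbb R^n$, let $0<\alpha\le\alpha(h)$, and let $\varphi(s):=D_h(y+sv,y)$. On $]0,\infty[$, the ratio $\varphi(s)/s^{1+\alpha}$ is nondecreasing and $\varphi(s)/s^{1+1/\alpha}$ is nonincreasing.*

Indeed, $s\varphi'(s)-\varphi(s)=D_h(y,y+sv)$ lies between $\alpha\varphi(s)$ and $\varphi(s)/\alpha$.

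### 2.2 The Two Settings

**Assumption L (local).** The function $f$ is real analytic on a neighborhood of a closed ball $B$ centered at $0$, and $f(0)=0<f(x)$ for $x\in B\setminus\{0\}$.

**Assumption G (global).** The function $f$ is $C^1$ and coercive on $B:=\mathbb R^n$, and $f(0)=0=\min f$.

In both settings we put $S_t:=\{x\in B:f(x)\le t\}$ and $M(t):=\max_{\operatorname{conv}S_t}f$.

**Definition 2.2 (local kernel and local rate)** Under Assumption L, a *local kernel* is a Legendre function $h$ with $0\in\operatorname{int}\operatorname{dom}h$ such that (LC) holds on a ball around $0$. Given an admissible step, BG has *local rate* $(\epsilon_k)$ if there are $t_0,C>0$ such that $f(T^kx)\le C\epsilon_k$ for all $x\in S_{t_0}$ and $k\ge1$.

The map $T$ is defined and continuous near $0$, and it fixes $0$. By (2.3), it therefore maps $S_t$ into itself for all small $t$. No second derivative, symmetry or definability is required of $h$.

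**Definition 2.3 (global domination)** Under Assumption G, $f$ is *$r$-dominated by $h$*, where $r\in\,]0,1]$, if $h$ is Legendre and finite on $\mathbb R^n$, and (LC) and (GD2) hold on $\mathbb R^n$ with $L=1$ and $\mu=r$.

Here we take $\lambda=1$. The step exists because $u\mapsto f(x)+\langle\nabla f(x),u-x\rangle+D_h(u,x)$ majorizes the coercive function $f$. By (2.3) and (2.1),

$$f(Tx)\le(1-r)f(x),\qquad\langle\nabla f(x),x-Tx\rangle\ge rf(x). \tag{2.4}$$

**Remark 2.4** Let Assumption G hold and let $h$ be finite on $\mathbb R^n$. The main theorem of [3] assumes (LC), (GD1), (C) and $\lambda L<1+\alpha(h)$. It gives the rate $(1-r)^k$ with

$$r=\Big(\frac{1+\alpha(h)}\lambda-L\Big)\theta(\lambda)\tau.$$

These hypotheses imply that $f$ is $r$-dominated by $Lh$, with the same $r$. To see this, test (2.2), written for $Lh$ and step $1$, at the point $u=x_\lambda^+$ generated by $h$, and use (2.1).

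### 2.3 Two Classical Facts

Below, "subanalytic" means globally subanalytic. This class contains polynomials and restrictions of analytic functions to compact balls, and it is stable under first order definitions.

**Fact 2.5** (see [14]) *A subanalytic family of nonempty sets has a subanalytic selection. Near $0^+$ or $+\infty$, a subanalytic function $\varphi$ of one variable has a convergent Puiseux expansion. In particular $|t\varphi'(t)|\le C|\varphi(t)|$, and either $\varphi$ vanishes identically there or $\varphi(t)\sim\varphi_0t^q$ with $\varphi_0\ne0$ and $q\in\mathbb Q$.*

**Fact 2.6** (Glaeser [16]) *Let $F\ge0$ on a ball of radius $R+1$, on which $\nabla F$ is bounded by $K$ and $K$-Lipschitz. Then $\|\nabla F\|^2\le2KF$ on the concentric ball of radius $R$.*

This follows by evaluating $F$ at $x-\nabla F(x)/K$. With Taylor's formula, it shows that under Assumption L,

$$f(x)\le C\big(f(x')+\|x-x'\|^2\big)\quad\text{for }x,x'\text{ near }0. \tag{2.5}$$

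## 3 The Toolbox

### 3.1 Recovering the Kernel from the Trajectories

All our necessary conditions come from the next lemma. It bounds an arbitrary kernel in terms of the gradients of $f$ along one trajectory.

**Lemma 3.1 (summation)** *Let $h$ be a local kernel with an admissible step and let $t$ be small, or let $f$ be $r$-dominated by $h$ and let $t>0$. Suppose that all trajectories starting in $S_t$ converge to $0$. Let $u$ attain $H(t):=\max_{S_t}D_h(\cdot,0)$, and put $u_k:=T^ku$. Then*

$$\frac{M(t)}L\le H(t)\le\sum_{k\ge0}\langle\nabla h(u_k)-\nabla h(u_{k+1}),u\rangle=\lambda\sum_{k\ge0}\langle\nabla f(u_k),u\rangle. \tag{3.1}$$

*Proof.* By (LC), $f\le LD_h(\cdot,0)$ on $\operatorname{conv}S_t$. The convex function $D_h(\cdot,0)$ has the same maximum on $S_t$ and on its convex hull, which gives the first inequality. Next, $D_h(u,0)\le\langle\nabla h(u)-\nabla h(0),u\rangle$. The right side equals the telescoping sum, because $\nabla h(u_k)\to\nabla h(0)$. ■

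### 3.2 The Shape of the Sublevel Sets

In this subsection and the next we treat two regimes together.

- **Regime (0):** Assumption L holds, $t\to0^+$ and $x\to0$.
- **Regime ($\infty$):** $f$ is a polynomial satisfying Assumption G, $t\to\infty$ and $\|x\|\to\infty$.

Estimates are understood to hold eventually in the given regime.

For $w\in\mathbb R_{++}^n$, consider the numbers $\langle w,m\rangle$, where $x^m$ ranges over the monomials in the Taylor series of $f$ at $0$. Let $\operatorname{ord}(w)$ be the least of them in regime (0), and the greatest in regime ($\infty$). Absolute convergence of the series gives

$$t^{-\operatorname{ord}(w)}f\circ\delta_t^w\ \longrightarrow\ \text{a nonzero polynomial}, \tag{3.2}$$

with all derivatives, uniformly on bounded sets. Taking $t=N_w(x)$ yields

$$f(x)\le CN_w(x)^{\operatorname{ord}(w)}. \tag{3.3}$$

**Lemma 3.2 (adapted coordinates)** *In each regime there are linear coordinates and positive rationals $a_1,\dots,a_n$ such that, with $b:=\operatorname{ord}(a)$:*

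(i) *$|x_i|\le Ct^{a_i}$ for all $x\in S_t$ and all $i$.*

(ii) *$M(t)\asymp t^b$.*

(iii) *If $b=1$, then $f\asymp N_a$ and every $1/a_i$ is an even integer.*

*Proof.* For a linear form $\ell$, put $\sigma_\ell(t):=\max_{S_t}|\ell|$. If $\ell\neq0$, then $\sigma_\ell$ is positive and subanalytic. It tends to $0$ in regime (0) and to $\infty$ in regime ($\infty$). Hence $\sigma_\ell(t)\asymp t^{a(\ell)}$ for a rational $a(\ell)>0$.

The sets $V_q:=\{\ell:\sigma_\ell(t)=O(t^q)\}$ form a chain of linear subspaces. Choose a basis of linear forms such that each $V_q$ is spanned by a subset of it. Take these forms as coordinates and set $a_i:=a(x_i)$. Then (i) holds. Moreover,

$$a(\ell)=q\quad\text{for every nonzero combination }\ell\text{ of the }x_i\text{ with }a_i=q. \tag{3.4}$$

(ii) Write $\delta_t:=\delta^a_t$. Let $\gamma$ be a subanalytic curve with $\gamma(t)\in S_t$. By (i) and Fact 2.5, the limit $v_\gamma:=\lim\delta_t^{-1}\gamma(t)$ exists. For fixed $s\in\,]0,1]$ we have

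$$\gamma(st)\in S_t\quad\text{and}\quad\delta_t^{-1}\gamma(st)\to\delta_sv_\gamma .$$

Let $W$ be the span of all the vectors $\delta_sv_\gamma$. It is invariant under the diagonal matrix $\delta_{1/2}$. If $W\ne\mathbb R^n$, its annihilator contains an eigenvector of $\delta_{1/2}$, that is, a form $\ell$ as in (3.4). Select $\gamma$ with $|\ell(\gamma(t))|=\sigma_\ell(t)$. Then $|\ell(v_\gamma)|=\lim t^{-q}\sigma_\ell(t)>0$, a contradiction.

Thus $\delta_t^{-1}S_t$ contains $0$ and $n$ points converging to a basis. Its convex hull therefore eventually contains a fixed ball, and by (i) it stays bounded. The limit in (3.2) is nonnegative and cannot vanish on a ball, so $t^{-b}M(t)\asymp1$.

(iii) Item (i) with $t=f(x)$ gives $N_a\le Cf$, and (3.3) gives the reverse inequality. On the $i$-th axis, $1/a_i$ is then the order at $0$, or the degree, of a nonnegative analytic function or polynomial. Hence it is even. ■

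In regime (0) we have $M(t)\ge t$, so $0<b\le1$.

**Definition 3.3 (convexity defect)** Under Assumption L, the *convexity defect* of $f$ is the rational number $\beta\in[0,1[$ such that $M(t)\asymp t^{1-\beta}$ as $t\to0^+$.

We also need a classical inequality from singularity theory, whose short proof we include.

**Lemma 3.4** *In each regime, and in any linear coordinates, $f(x)\le C\sum_i|x_i\partial_if(x)|$.*

*Proof.* Let $\gamma(t)$ be a subanalytic selection of minimizers of $\sum_i|x_i\partial_if(x)|$ on $\{x\in B:f(x)=t\}$. Differentiating $f(\gamma(t))=t$ and using Fact 2.5, we obtain

$$t=\sum_it\gamma_i'(t)\,\partial_if(\gamma(t))\le C\sum_i|\gamma_i(t)\,\partial_if(\gamma(t))|.\qquad■$$

### 3.3 A Non-Euclidean Łojasiewicz Inequality

The Hessian of $N_w$ may degenerate on coordinate hyperplanes. We correct this as follows.

**Lemma 3.5 (power kernels)** *Let $w\in\,]0,1/2]^n$. For small $\epsilon>0$, the function*

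$$h_w(x):=N_w(x)+\epsilon\sum_ix_i^2N_w(x)^{1-2w_i}$$

*is Legendre and supercoercive, and $h_w\circ\delta^w_t=th_w$. Off the origin it is $C^2$, its Hessian is positive definite, and*

$$|\partial_{ij}h_w|\le CN_w^{1-w_i-w_j}. \tag{3.5}$$

*Moreover, $\alpha(h_w)>0$.*

*Proof.* Write $h_w=N_w+\epsilon\psi$. Both terms are $C^2$ off $0$ and have the stated homogeneity. This gives (3.5), and also $|\partial_ih_w|\le CN_w^{1-w_i}$, so $h_w$ is $C^1$ on $\mathbb R^n$.

Let $N_w(x)=1$ and $\|v\|=1$. We have $\nabla^2N_w(x)[v,v]\ge0$. If equality holds, then $v_i=0$ whenever $x_i\ne0$. In that case $\langle\nabla N_w(x),v\rangle=0$ and $\nabla^2\psi(x)[v,v]=2$. By compactness, $\nabla^2h_w\succ0$ on $\{N_w=1\}$ for small $\epsilon$, hence everywhere off $0$. Thus $h_w$ is strictly convex. It is supercoercive because $h_w\ge N_w$.

The ratio $D_{h_w}(x,y)/D_{h_w}(y,x)$ is invariant under $\delta_t^w$. On the compact set $\{\max(N_w(x),N_w(y))=1\}$, it is positive and continuous off the diagonal, and it tends to $1$ at the diagonal. Hence $\alpha(h_w)>0$. ■

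**Proposition 3.6 (non-Euclidean Łojasiewicz inequality)** *Consider regime (0), or regime ($\infty$) with $b=1$. In the coordinates of Lemma 3.2, put $w_i:=\min\{a_i/b,1/2\}$ and $h:=h_w$. Then, eventually and for $x\ne0$:*

(i) *$\nabla^2f(x)\preceq L\nabla^2h(x)$ for some $L>0$.*

(ii) *For each $\lambda>0$ there is $c>0$ such that $D_h(x,x_\lambda^+)\ge cf(x)^{2-b}$.*

*Proof.* In regime ($\infty$), Lemma 3.2(iii) gives $w=a$, so $\operatorname{ord}(w)=1$.

(i) In regime (0), let $x'$ be obtained from $x$ by setting to zero the coordinates with $a_i/b>1/2$. Then $\|x-x'\|^2\le N_w(x)$, and (3.3) gives $f(x')\le CN_a(x')^b\le CN_w(x)$. By (2.5), $f\le CN_w$. In view of (3.2), this forces $\operatorname{ord}(w)\ge1$.

In both regimes, the Hessians of $t^{-1}f\circ\delta_t^w$ are therefore bounded on $\{N_w=1\}$. On that set $\nabla^2h\succeq cI$. Since $t^{-1}h\circ\delta_t^w=h$, (i) follows.

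(ii) Put $t:=f(x)$. By Lemmas 3.4 and 3.2(i), some index $i$ satisfies $t^{a_i}|\partial_if(x)|\ge ct$. For $s\in\,]0,1]$, let

$$u:=x-st^{a_i}\operatorname{sign}(\partial_if(x))\,e_i .$$

We have $a_j\ge bw_j$ for all $j$, with equality in regime ($\infty$). Hence $N_w\le Ct^b$ on the segment $[x,u]$, and (3.5) gives

$$D_h(u,x)\le Cs^2t^{2a_i}t^{b(1-2w_i)}\le Cs^2t^b .$$

By (2.2), $D_h(x,x_\lambda^+)\ge c\lambda st-Cs^2t^b$. Take $s=s_0t^{1-b}$ with a small constant $s_0>0$. ■

The exponent in (ii) will turn out to be optimal within the following class.

**Definition 3.7 (regular kernel)** A local kernel $h$ is *regular* if there is $C$ such that, for all small $t$ and all $x,y,u\in\{D_h(\cdot,0)\le t\}$,

$$\langle\nabla h(x)-\nabla h(y),u\rangle^2\le CtD_h(x,y). \tag{3.6}$$

**Lemma 3.8** *A local kernel is regular if it is a power kernel or if it is analytic near $0$.*

*Proof.* Put $\tilde h:=D_h(\cdot,0)$. For a power kernel, let $\delta_t:=\delta_t^w$. For an analytic kernel, apply Lemma 3.2 to $\tilde h$ and let $\delta_t:=\delta_t^a$; convexity of $\tilde h$ gives $b=1$.

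In both cases the sets $\delta_t^{-1}\{\tilde h\le t\}$ stay bounded. By (3.5) or (3.2), the gradients of $t^{-1}\tilde h\circ\delta_t$ are uniformly bounded and uniformly Lipschitz on any fixed ball. Applying Fact 2.6 to $\xi\mapsto t^{-1}D_h(\delta_t\xi,y)$ gives

$$\|\delta_t(\nabla h(x)-\nabla h(y))\|^2\le CtD_h(x,y).$$

Pairing with the bounded vector $\delta_t^{-1}u$ proves (3.6). ■

### 3.4 Global Estimates That Do Not Involve the Kernel

We first show that uniqueness of the minimizer is automatic for polynomials. For the Euclidean inequality (1.1), a result of this kind appears in [5].

**Lemma 3.9** *A coercive polynomial that is $r$-dominated by some kernel has exactly one critical point.*

*Proof.* By (2.4), the critical set is $Z:=f^{-1}(0)$. By Fact 2.6 and (2.4), the series $\sum_k\nabla f\circ T^k$ converges uniformly on each $S_t$. Hence so does the sequence $\nabla h\circ T^k$. Since $\nabla h^*$ is uniformly continuous on $\nabla h(S_t)$, the maps $T^k$ converge locally uniformly to a continuous retraction of $\mathbb R^n$ onto $Z$. Thus $Z$ is contractible.

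A nonempty compact real algebraic set of dimension $m$ has $H_m(Z;\mathbb Z/2)\ne0$ [6, Section 11.3]. Therefore $m=0$, and $Z$ is a point. ■

**Definition 3.10 (chord condition)** Let $\Lambda\ge1$ and $\nu\in\,]0,1]$. We say that $f$ satisfies the *$(\Lambda,\nu)$-chord condition* if, for all $t>0$ and $y,u\in S_t$, the function $\psi(s):=f(y+s(u-y))$ satisfies

$$|\psi'(0)|\le\Lambda t, \tag{3.7}$$

$$\psi(s')\le\psi(s)+\psi'(s)(s'-s)+\big(\Lambda(s'-s)\big)^{1+\nu}t\qquad(0\le s\le s'\le1). \tag{3.8}$$

**Proposition 3.11** *Let Assumption G hold, and let $f$ be $r$-dominated by $h$.*

(i) *If $f$ is a polynomial of degree $d$, then*

$$M(t)\le16d^4r^{-2}\,t\qquad\text{for all }t>0, \tag{3.9}$$

*and the chord condition holds with $\Lambda=4d^4/r$ and $\nu=1$.*

(ii) *If $f$ has a unique minimizer and $\alpha(h)\ge\alpha>0$, then the chord condition holds with $\nu=\alpha$ and*

$$\Lambda=2\Big(\frac{4A}{\zeta r}\Big)^{1/\alpha},\qquad\text{where } A:=4\cdot3^{1+1/\alpha},\quad\zeta:=\frac\alpha{1+\alpha}.$$

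*Proof.* In both cases the minimizer is unique. By (2.4), all trajectories converge to $0$, so Lemma 3.1 applies with $L=\lambda=1$. Write $M:=M(t)$ and $H:=H(t)$. We estimate the terms of (3.1) through

$$\langle\nabla f(u_k),u\rangle=\langle\nabla f(u_k),u-u_k\rangle-\langle\nabla f(u_k),0-u_k\rangle, \tag{3.10}$$

noting that $u,u_k,0\in S_t$.

(i) Let $y,u\in S_t$ be arbitrary. The polynomial $\psi$ is nonnegative on $\mathbb R$, so $\psi=|P|^2$ for a complex polynomial $P$ of degree at most $d/2$. On $[0,1]$ we have $|P|\le\sqrt M$.

Markov's inequality [8, Theorem 5.1.8] states that $\max_{[0,1]}|p'|\le2m^2\max_{[0,1]}|p|$ when $\deg p\le m$. It extends to complex $p$ by taking real parts of unimodular multiples. Hence $|P'|\le d^2\sqrt M/2$ and $|P''|\le d^4\sqrt M/4$ on $[0,1]$, and so

$$|\psi'(0)|\le d^2\sqrt{f(y)M},\qquad\max_{[0,1]}|\psi''|\le d^4M. \tag{3.11}$$

Now (3.1), (3.10) and (2.4) give

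$$M\le2d^2\sqrt{tM}\sum_{k\ge0}(1-r)^{k/2}\le\frac{4d^2}r\sqrt{tM}.$$

This is (3.9). Substituting it in (3.11) proves (3.7) and (3.8).

(ii) Let $y,u\in S_t$ be arbitrary, $v:=u-y$ and $\bar y:=(y+u)/2$. With $\tilde h:=D_h(\cdot,0)$,

$$D_h(y,\bar y)+D_h(u,\bar y)=\tilde h(y)+\tilde h(u)-2\tilde h(\bar y)\le2H.$$

For $z\in[y,u]$, the points $z\pm v$ have the form $\bar y+sv/2$ with $|s|\le3$. By Fact 2.1,

$$D_h(z+v,z)+D_h(z-v,z)=D_h(z+v,\bar y)+D_h(z-v,\bar y)-2D_h(z,\bar y)\le AH.$$

Using (LC) and Fact 2.1 again, we get

$$D_f(z\pm sv,z)\le s^{1+\alpha}AH\qquad(0\le s\le1). \tag{3.12}$$

Since $f\ge0$, taking $z=y$ gives $s|\langle\nabla f(y),v\rangle|\le f(y)+s^{1+\alpha}AH$. As $f(y)\le H$, we may choose $s^{1+\alpha}=f(y)/(AH)$. This yields

$$|\langle\nabla f(y),u-y\rangle|\le2f(y)^\zeta(AH)^{1-\zeta}, \tag{3.13}$$

which is also true when $f(y)=0$.

By (3.1), (3.10), (2.4) and $(1-r)^\zeta\le1-\zeta r$, we have $H\le4t^\zeta(AH)^{1-\zeta}/(\zeta r)$. This rearranges to $(AH/t)^{1-\zeta}\le\Lambda/2$. Now (3.13) gives (3.7), and (3.12) gives (3.8). ■

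## 4 Linear Convergence: Necessary and Sufficient Conditions

### 4.1 Isolated Analytic Minima

We begin with the rates that can and cannot be obtained.

**Theorem 4.1 (best rate over all kernels)** *Let Assumption L hold, and let $\beta$ be the convexity defect of $f$.*

(i) *There is a regular local kernel $h$ with $\alpha(h)>0$ such that, for every admissible step,*

$$D_h(x,Tx)\ge cf(x)^{1+\beta}\quad\text{near }0.$$

*For this kernel, BG has local rate $q^k$ for some $q<1$ if $\beta=0$, and local rate $k^{-1/\beta}$ if $\beta>0$.*

(ii) *If BG has local rate $k^{-\gamma}$, $\gamma>0$, for some local kernel and admissible step, then $\beta\gamma\le2$.*

(iii) *If the kernel in (ii) is regular, in particular if it is analytic near $0$, then $\beta\gamma\le1$.*

*Proof.* Put $b=1-\beta$.

(i) Take the kernel of Proposition 3.6. The $C^1$ function $Lh-f$ has a positive semidefinite Hessian on a punctured ball, so it is convex on the ball. Lemmas 3.5 and 3.8 give the remaining properties of $h$, and Proposition 3.6(ii) gives the inequality.

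By (2.3), $f(Tx)\le f(x)-cf(x)^{1+\beta}$. For $\beta=0$ this is a linear rate. For $\beta>0$ it gives $f(Tx)^{-\beta}\ge f(x)^{-\beta}+c\beta$, unless $Tx=0$. Hence $f(T^kx)\le(c\beta k)^{-1/\beta}$.

(ii) Since $\beta<1$, we may assume $\gamma>2$. By (3.2) and Lemma 3.2(i), Fact 2.6 applies uniformly to $t^{-b}f\circ\delta_t^a$ on the bounded sets $(\delta_t^a)^{-1}S_t$. This gives

$$|\langle\nabla f(y),u\rangle|\le C\sqrt{t^bf(y)}\qquad(y,u\in S_t).$$

The assumed rate forces trajectories to converge to $0$. The trajectory in Lemma 3.1 satisfies $f(u_k)\le\min\{t,Ck^{-\gamma}\}$. Splitting the sum at $K:=\lceil t^{-1/\gamma}\rceil$, we obtain

$$ct^b\le M(t)\le Ct^{b/2}\sum_{k\ge0}\sqrt{f(u_k)}\le Ct^{b/2}\,t^{1/2-1/\gamma}.$$

Letting $t\to0$ gives $b\ge1-2/\gamma$.

(iii) We may assume $\gamma>1$. The trajectory lies in $S_t\subset\{D_h(\cdot,0)\le H(t)\}$. By (3.1), (3.6) and (2.3),

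$$\sqrt{H(t)}\le C\sum_{k\ge0}\sqrt{f(u_k)-f(u_{k+1})}.$$

By the Cauchy–Schwarz inequality, the terms with $k<K$ contribute at most $\sqrt{Kt}$. Those with $2^jK\le k<2^{j+1}K$ contribute at most $C(2^jK)^{(1-\gamma)/2}$. Summing over $j\ge0$ gives $H(t)\le Ct^{1-1/\gamma}$. Since $H(t)\ge ct^b$, we conclude that $b\ge1-1/\gamma$. ■

**Theorem 4.2 (local classification)** *Under Assumption L, the following are equivalent:*

(i) *For some local kernel and admissible step, BG has local rate $q^k$ with $q<1$.*

(ii) *For every $\gamma>0$, some local kernel and admissible step give the local rate $k^{-\gamma}$.*

(iii) *$\beta=0$.*

(iv) *Near $0$, $f\asymp\ell_1^{m_1}+\dots+\ell_n^{m_n}$, with independent linear forms $\ell_i$ and positive even integers $m_i$.*

(v) *Near $0$, $f\asymp\varphi$ for a convex function $\varphi$.*

(vi) *Some local kernel with $\alpha(h)>0$ satisfies (GD1), (GD2) and (C) near $0$.*

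*Proof.* The implications (i)⇒(ii) and (iv)⇒(v) are clear. Theorem 4.1(ii) gives (ii)⇒(iii), and Lemma 3.2(iii) gives (iii)⇒(iv). If (v) holds, then $\varphi\le Ct$ on $S_t$, hence on $\operatorname{conv}S_t$. So $M(t)\le Ct$, which is (iii).

(iii)⇒(vi). Take the power kernel of Proposition 3.6 and put $\alpha:=\alpha(h)>0$. That proposition gives (GD2), and (GD1) follows with $\tau=\alpha\mu$. The conjugate $h^*$ is finite, and

$$D_h(x,x_\lambda^+)=D_{h^*}(\nabla h(x)-\lambda\nabla f(x),\nabla h(x)).$$

Fact 2.1 for $h^*$ therefore gives (C) with $\theta(\lambda)=\alpha^2\min\{1,\lambda^{1+1/\alpha}\}$.

(vi)⇒(i). This is the argument of [3, Theorem 4.3]. By (2.3), (C) and (GD1), we have $f(x)-f(Tx)\ge\kappa\,\alpha(h)\theta(\lambda)\tau f(x)$. ■

If $f(x)\ge c\|x\|^m$ with $m>2$, the classical Łojasiewicz analysis gives the Euclidean gradient method the rate $k^{-m/(m-2)}$. A suitable kernel always improves on this bound.

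**Corollary 4.3** *Let Assumption L hold, with $f(x)\ge c\|x\|^m$ near $0$. Then $\beta\le\max\{0,1-4/m\}$. In particular, some local kernel gives a linear rate if $m\le4$, and the rate $k^{-m/(m-4)}$ if $m>4$.*

*Proof.* Write $x=x'+x''$, with $x'$ in the null space of $\nabla^2f(0)$ and $x''$ orthogonal to it. On $S_t$ we have $\|x'\|\le Ct^{1/m}$, and by Fact 2.6,

$$\|x''\|\le C\big(\|\nabla f(x)\|+\|x\|^2\big)\le C\big(t^{1/2}+t^{2/m}\big).$$

Both bounds persist on $\operatorname{conv}S_t$. On the null space, $f$ is nonnegative and has no quadratic term, so $f(x')\le C\|x'\|^4$. Now (2.5) gives $M(t)\le C(t+t^{4/m})$. ■

**Example 4.4** (a) Let $f=(y-x^2)^2+x^m$ with $m\ge4$ even. The points $(\pm s,s^2)$ have value $s^m$, and their midpoint has value $s^4$. With Corollary 4.3, this gives $\beta=1-4/m$. For $m=6$, the Euclidean bound is $k^{-3/2}$, the best regular kernel gives $k^{-3}$, and no kernel has an exponent above $6$.

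(b) Let $f=x^2y^2+x^6+y^6$. The points $(s,0)$ and $(0,s)$ show in the same way that $\beta=1/3$. So no local kernel gives a linear rate, although $f$ is star-convex.

### 4.2 Coercive Polynomials

We turn to the global inequalities considered in [3].

**Theorem 4.5 (global classification)** *For a polynomial $f$ satisfying Assumption G, the following are equivalent:*

(i) *$f$ is $r$-dominated by some kernel, for some $r>0$.*

(ii) *$f$ has exactly one critical point, and $\sup_{t>0}M(t)/t<\infty$.*

(iii) *$f$ has exactly one critical point, $f\asymp p_0$ near $0$, and $f\asymp p_\infty$ near infinity, where each of $p_0,p_\infty$ is a sum of positive even powers of $n$ independent linear forms.*

*Proof.* Lemma 3.9 and (3.9) give (i)⇒(ii). Under (ii), Assumption L also holds and $M(t)\asymp t$. Thus $b=1$ in both regimes, and Lemma 3.2(iii) gives (iii).

Assume (iii). Convexity of $p_0$ and $p_\infty$ gives $M(t)\asymp t$, hence $b=1$, in both regimes. Let $h_0$ and $h_\infty$ be the two kernels of Proposition 3.6, expressed in the original coordinates.

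Choose a nondecreasing convex $C^2$ function $\chi$ that vanishes on $]-\infty,1]$ and has slope $1$ on $[2,\infty[$. Choose a smooth compactly supported function $\phi$ equal to $1$ near $\{h_\infty\le2\}$. Put

$$h:=\phi h_0+K\,\chi\circ h_\infty .$$

On $\{h_\infty\le2\}\setminus\{0\}$ we have $\nabla^2h\succeq\nabla^2h_0\succ0$. On $\{h_\infty\ge2\}$ we have $\nabla^2h=\nabla^2(\phi h_0)+K\nabla^2h_\infty$, which is positive definite for large $K$. So $h$ is Legendre. It equals $h_0$ near $0$, and $h-Kh_\infty$ is constant outside a compact set. By Proposition 3.6(i) and compactness, $Lh-f$ is convex on $\mathbb R^n$ for some $L$.

By (2.2), it remains to show that the continuous function

$$\Gamma(x):=\max_u\{\langle\nabla f(x),x-u\rangle-LD_h(u,x)\}$$

is bounded below by a positive multiple of $f$.

- Near $0$, the maximizer for $h_0$ lies where $h=h_0$. Proposition 3.6(ii) gives $\Gamma\ge cf$.
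- For large $x$ and all $u$, we have $D_h(u,x)\le KD_{h_\infty}(u,x)+C$. Proposition 3.6(ii) gives $\Gamma\ge cf-C\ge cf/2$.
- On the remaining compact annulus, $\nabla f\ne0$, so $\Gamma>0$.

Hence $f$ is $r$-dominated by $Lh$ for some $r>0$. ■

**Remark 4.6** (a) By Carathéodory's theorem, (ii) is a first order statement over the reals. By the Tarski–Seidenberg theorem, the existence of a dominating kernel is therefore decidable for coercive polynomials with rational coefficients.

(b) The condition at infinity matters. Rosenbrock's function $100(y-x^2)^2+(1-x)^2$ has a single critical point, which is nondegenerate. Yet the points $(\pm s,s^2)$ show that $M(t)\ge ct^2$ for large $t$. No kernel dominates it globally.

### 4.3 Linear Convergence without Knowing the Kernel

The kernels constructed above are centered at the minimizer, so they prove existence but do not by themselves give an algorithm. We now show that existence is enough.

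The following method uses only gradients and differences of values of $f$. In particular, it uses neither the minimizer nor the minimal value. Given $r$, $\Lambda$ and $\nu$, put

$$\eta:=\frac1{24\Lambda\sqrt n},\qquad\omega:=(4\Lambda^{1+\nu})^{-1/\nu},\qquad\vartheta:=\omega\Big(\frac{\eta r}2\Big)^{1/\nu}.$$

For the current matrix $Q\succ0$, write $\|g\|_*:=\langle Q^{-1}g,g\rangle^{1/2}$.

**SD – Space Dilation Algorithm**

The input is $x_0$, a bound $\Delta\ge f(x_0)-\min f$, a bound $R\ge\operatorname{diam}S_{2\Delta}$, and $\varepsilon\in\,]0,\Delta[$. Start from $x=x_0$, $t=\Delta$ and $Q=R^{-2}I$. While $t>\varepsilon$, compute $g=\nabla f(x)$ and perform exactly one of the following steps.

1. *Halving.* If $\|g\|_*\le rt/2$, replace $t$ by $t/2$.

Otherwise, put $z:=x-\eta Q^{-1}g/\|g\|_*$ and $E:=f(z)-f(x)$.

2. *Descent.* If $E\le t$, replace $x$ by $x+\vartheta(z-x)$.

3. *Dilation.* If $E>t$, let $\psi(s):=f(x+s(z-x))$. By bisection of $[0,1]$, find $s<s'\le s+\omega$ such that $\psi(s)\le\psi(0)+sE$ and $\psi(s')\ge\psi(0)+s'E$. Put $y:=x+s(z-x)$ and $v:=\nabla f(y)/(4\Lambda E)$. Replace $Q$ by
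$$\frac{nQ+vv^\top}{n+1}.$$

The bisection is well defined, since both inequalities hold for $(s,s')=(0,1)$ and each midpoint satisfies at least one of them. Using the Sherman–Morrison formula, the linear algebra costs $O(n^2)$ operations per iteration.

**Theorem 4.7** *Let Assumption G hold, and let $f$ be $r$-dominated by a kernel $h$, which is not given. Put $G:=\max_{S_{2\Delta}}\|\nabla f\|$. In each of the following cases, SD with the parameters of Proposition 3.11 returns a point with $f(x)-\min f\le\varepsilon$.*

(i) *If $f$ is a polynomial of degree $d$, the number of evaluations of $f$ and $\nabla f$ is*

$$O\Big(n\,d^{16}r^{-6}\log\frac{GR}\varepsilon\Big),$$

*with an absolute implied constant.*

(ii) *If $f$ has a unique minimizer and $\alpha(h)\ge\alpha>0$, the number of evaluations is at most*

$$C_\alpha\big(\sqrt n\,r^{-1-2/\alpha}\big)^{1+1/\alpha}\log\frac{GR}\varepsilon,$$

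*where $C_\alpha$ depends only on $\alpha$.*

*Proof.* We show that the following invariants, which hold initially, are preserved:

$$x\in S_t,\qquad\langle Q(u-u'),u-u'\rangle\le1\quad\text{for all }u,u'\in S_{2t}. \tag{4.1}$$

*Halving.* Both $x$ and $Tx$ lie in $S_t$. By (2.4) and (4.1),

$$rf(x)\le\langle g,x-Tx\rangle\le\|g\|_*\le rt/2 .$$

So $x\in S_{t/2}$, and (4.1) persists.

*Descent.* Here $x,z\in S_{2t}$ and $\langle g,z-x\rangle=-\eta\|g\|_*\le-\eta rt/2$. Since $\vartheta^\nu=\eta r/(8\Lambda^{1+\nu})$, inequality (3.8) gives

$$f(x+\vartheta(z-x))\le f(x)-\tfrac12\vartheta\eta rt+2(\Lambda\vartheta)^{1+\nu}t=f(x)-\tfrac14\vartheta\eta rt .$$

Thus (4.1) persists, and there are at most $4/(\vartheta\eta r)$ descent steps for each value of $t$.

*Dilation.* Here $x,y,z\in S_{2E}$ and $S_{2t}\subset S_{2E}$. By (3.7), $|\langle\nabla f(y),u-u'\rangle|\le4\Lambda E$ for all $u,u'\in S_{2t}$. Hence $\langle v,u-u'\rangle^2\le1$, and the update of $Q$ preserves (4.1).

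Next, $\psi(s')-\psi(s)\ge(s'-s)E$. By (3.8) at level $2E$,

$$\langle\nabla f(y),z-x\rangle=\psi'(s)\ge E-2\Lambda^{1+\nu}\omega^\nu E=E/2 .$$

Since $\langle Q(z-x),z-x\rangle=\eta^2$, it follows that $\|v\|_*\ge1/(8\Lambda\eta)=3\sqrt n$. The update therefore multiplies $\det Q$ by

$$\Big(\frac n{n+1}\Big)^n\Big(1+\frac{\|v\|_*^2}n\Big)\ge\frac{10}e>e .$$

*Counting.* For $t\le\Delta$, the set $S_{2t}$ contains the ball of radius $2t/G$ centered at $0$. In particular $GR\ge4\Delta$. Moreover, (4.1) gives $Q\preceq(G/4t)^2I$. Dilations occur only while $t>\varepsilon$, so their total number is at most $2n\log(GR/\varepsilon)$. Each uses $O(\log(1/\omega))$ evaluations.

There are $\lceil\log_2(\Delta/\varepsilon)\rceil$ halvings. Since $\vartheta\eta r\le\omega/n$, the total number of evaluations is

$$O\Big(\frac1{\vartheta\eta r}\log\frac{GR}\varepsilon\Big),\qquad\text{where}\quad\frac1{\vartheta\eta r}=8^{1/\nu}\Big(\frac{24\sqrt n\,\Lambda^2}r\Big)^{1+1/\nu}.$$

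Inserting the values of $\Lambda$ and $\nu$ from Proposition 3.11 gives (i) and (ii). At termination, $f(x)\le t\le\varepsilon$. ■

**Remark 4.8** (a) By Remark 2.4, Theorem 4.7(i) applies whenever [3, Theorem 4.3] applies to a coercive polynomial with a kernel finite on $\mathbb R^n$. The coefficients of $f$ enter the bound only through $r$ and the logarithm.

(b) The factor $n$ in (i) cannot be replaced by a smaller power of $n$. Every positive definite quadratic is $1$-dominated by itself. Deterministic first order methods need order $n$ evaluations on such quadratics, already when the condition number and $1/\varepsilon$ are polynomial in $n$ [21]. We have not optimized the powers of $d$ and $r$.

(c) Theorems 4.2 and 4.5 do not address nonisolated minimizers, or minimizers on the boundary of $\operatorname{dom}h$. For $\beta>0$, we do not know whether a kernel that is not regular can achieve an exponent in $]1/\beta,2/\beta]$.
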